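# The Exact List Size of Coded Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution is ambiguous unless the two inputs are suitably coded, and at high code rates no subspace code removes the ambiguity. This paper asks how many solutions a single observation can then have, and how small the code designer can make this number. Suppose that the inputs lie in subspaces, or are sparse in dictionaries, with rates $R_1,R_2>1/2$, and put $t_j=\lfloor 1/(1-R_j)\rfloor$. We prove that for long signals the optimal worst-case number of solutions is exactly $\binom{t_1+t_2-2}{t_1-1}$, provided neither $1/(1-R_j)$ is an integer. No code does better, and almost every code attains this value. It does not depend on the signal lengths or on whether the supports are known. The extremal observations come from a higher-order form of the rotational ambiguity of Choudhary and Mitra. For a cascade of any number of unknown filters, the answer is the corresponding multinomial coefficient. The main tool is a sharp dimension bound for families of polynomials with linearly dependent reciprocals.

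## I. Introduction

Recovering two unknown vectors from their linear convolution amounts to factoring a polynomial, and every way of dividing the roots between the factors is a candidate solution. Choudhary and Mitra [1], [2] showed that natural constraints do not remove this ambiguity. Under canonical sparsity, repetition coding and geometric decay, they constructed sets of unidentifiable pairs of large dimension. They concluded that the signal subspaces have to be designed, and suggested sparsity in other bases as a remedy.

The dimension of the unidentifiable set measures how many inputs are ambiguous. It does not distinguish an observation with two solutions from one with exponentially many. A receiver can resolve the former with one bit of side information, so the distinction matters. We therefore study the *list size* of a code, that is, the largest number of solutions of any observation, and determine its optimal trade-off with the code rate.

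### A. Related Work

Earlier work on coded blind deconvolution concerns uniqueness. Ahmed, Recht and Romberg [3] proved recovery with a random subspace. Li, Lee and Bresler [4] proved identifiability for generic bases and frames by dimension counting. Kech and Krahmer [5] found the exact threshold for circular convolution of length $N$: generic complex subspaces of dimensions $k_1,k_2$ make every pair identifiable if $2(k_1+k_2)-4\le N$, and no subspaces do so otherwise. For two inputs of equal length, the corresponding count for linear convolution stops at rate $1/2$. Above that rate, we know of no earlier bound on the number of solutions better than the Bézout number $\binom{k_1+k_2-2}{k_1-1}$, which is exponential in the signal length.

For uniqueness, convolution on generic subspaces has the same threshold as a generic bilinear map [5]. This agreement does not extend to lists. By a theorem of Mather [6], as stated in [7], each fibre of a general projection of a smooth $d$-dimensional variety to $\mathbb P^{d+c}$ has at most $d/c+1$ distinct points. A generic bilinear map with our dimensions and common rate $R$ therefore has list size at most about $1/(1-R)$. We show that convolution has optimal list size $4^{(1+o(1))/(1-R)}$ as $R\to1$.

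A similar exponential penalty is known for list recovery of linear error-correcting codes [8], [9]. Upper bounds in that subject first bound the dimension spanned by a list and then count the solutions in a small subspace (see [9]). We follow this outline, although the arguments for both steps are different. We also use ear decompositions of connected matroids [10], and the condition of no vanishing subsums from the theory of unit equations [11].

### B. Contributions and Organization

1. Every subspace or sparse code has an observation with a binomial number of solutions (Theorem 1). The construction extends the rotational ambiguity of [1], [2].
2. Almost every code meets this lower bound, and the extremal lists can be described completely (Theorem 2 and Corollary 1). This is the main result.
3. The three families of cones studied in [1] can have exponentially large lists at rates where almost every code has list size two (Proposition 1).
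4. The exact formula extends to cascades of any number of filters (Theorem 3).

Section II gives the model and examples. Section III treats two factors, Section IV treats cascades, and Section V concludes. Proofs are in Appendices A–E.

### C. Notational Conventions

A vector of length $d$ is identified with the polynomial in $z$ having those coefficients. We write $\mathcal P_d$ for the complex polynomials of degree less than $d$, and $[x]\in\mathbb P(\mathcal P_d)$ for the class of $x\ne0$ up to scaling. The *rank* of a family of vectors is the dimension of its span. The space of forms of degree $a$ in two polynomials $p,q$ is denoted by $\langle p,q\rangle^a$. We put

$$B(s_1,s_2)=\binom{s_1+s_2-2}{s_1-1}.$$

Dimensions of constructible sets are complex dimensions, and we use the standard theorems on images and fibre dimensions without comment. "Almost every" refers to Lebesgue measure on real matrices.

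## II. Background

### A. System Model

The observation is $f=x\star y$, where $x\in\mathbb R^{m_1}$ and $y\in\mathbb R^{m_2}$ are nonzero. In polynomial notation, $f=xy$. As in [1], the pairs $(x,y)$ and $(\alpha x,y/\alpha)$ count as the same solution.

**Definition 1.** A *list* is a family $(x_i,y_i)_{i\in I}$ of inequivalent pairs with a common nonzero product. The *list size* $L(\mathcal K)$ of a feasible set $\mathcal K$ is the largest cardinality of a list in $\mathcal K$.

Thus $L(\mathcal K)=1$ means that every pair in $\mathcal K$ is identifiable. In any list, the $x_i$ are pairwise non-proportional, and so are the $y_i$.

Let $0\le\ell<m$. A *dictionary* is a real $m\times\mu$ matrix $D$ of rank at least $m-\ell$. It defines the code

$$\mathcal C(D,\ell)=\{Dc:\ c\text{ has at most }m-\ell\text{ nonzero entries}\},$$

of *redundancy* $\ell$ and *rate* $1-\ell/m$. For $\mu=m-\ell$ this is a subspace. For larger $\mu$ it describes sparsity with unknown support in a basis or an overcomplete frame. Our feasible sets are

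$$\mathcal K=\mathcal C(D_1,\ell_1)\times\mathcal C(D_2,\ell_2).\tag{1}$$

The numbers of columns are fixed but arbitrary. We write $L^*$ for the minimum of $L(\mathcal K)$ over the dictionaries.

### B. An Overview of the Results

Take $m_1=m_2=7$ and require both middle entries to vanish. The two pairs

$$x=(2,-3,1,0,2,-3,1),\qquad y=(12,-7,1,0,12,-7,1),$$

$$x'=(3,-4,1,0,3,-4,1),\qquad y'=(8,-6,1,0,8,-6,1)$$

both produce $(1+z^4)^2(z-1)(z-2)(z-3)(z-4)$. Any two of the four linear factors can be given to $x$, so this observation has at least six solutions.

In general, let $u,v$ be nonzero polynomials, and let $p,q$ be coprime and linearly independent. Choose pairwise non-proportional elements $w_1,\dots,w_{t_1+t_2-2}$ of the span of $p,q$. The pairs

$$x_A=u\prod_{a\in A}w_a,\qquad y_A=v\prod_{a\notin A}w_a,\qquad |A|=t_1-1,\tag{2}$$

form a list of size $B(t_1,t_2)$. We call it a *rotation list of order* $(t_1,t_2)$. The construction in [1] is the case $t_1=t_2=2$ and $(p,q)=(1,z)$.

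Our results say that rotation lists cannot be avoided, and that nothing worse occurs in a generic code. For $m_1=m_2=1000$ and $\ell_1=\ell_2=\ell$, they give the following exact values.

| Redundancy $\ell$ | 334–499 | 251–332 | 201–249 | 168–199 | 92–99 |
|---|---|---|---|---|---|
| $L^*$ | 2 | 6 | 20 | 70 | 48620 |

## III. List Size for Two Factors

### A. Counting and Rigidity Lemmas

The first lemma bounds a list in terms of its ranks. The inequality is the classical Bézout bound for a Segre variety. We give an elementary proof that also settles the case of equality.

**Lemma 1.** *Suppose that the $x_i$ and the $y_i$ of a complex list have ranks $s_1$ and $s_2$. Then $|I|\le B(s_1,s_2)$. If $s_1,s_2\ge2$ and equality holds, then the list is a rotation list of order $(s_1,s_2)$, up to scaling.*

*Proof:* Appendix A.

It remains to bound the ranks. A list is determined up to finitely many choices by $[f]$, so a direct dimension count for generic codes gives

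$$s_1\ell_1+s_2\ell_2\le m_1+m_2-2.$$

This is not enough, because it allows one factor to use the degrees of freedom of the other. If $m_2\gg m_1$, it does not even bound $s_1$ by a constant. The next lemma separates the two factors.

Call a family of nonzero vectors *indecomposable* if it cannot be partitioned into two nonempty subfamilies whose spans meet only in $0$. Every finite family splits into indecomposable subfamilies whose spans form a direct sum.

**Lemma 2.** *Let $d,N,\sigma\ge1$. Consider the tuples $([x_1],\dots,[x_N])\in\mathbb P(\mathcal P_d)^N$ for which the rational functions $1/x_1,\dots,1/x_N$ form an indecomposable family of rank at most $\sigma$. These tuples form a constructible set of dimension at most $d+\sigma-2$.*

*Proof:* Appendix B.

A single polynomial already has $d-1$ parameters, so the rest of the tuple adds at most $\sigma-1$, however large $N$ is. For $d\ge3$ and $\sigma\ge2$, the bound is attained by the polynomials $u(z-\alpha_a)(z-\alpha_b)$ with $1\le a<b\le\sigma+1$.

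In a list we have $y_i=f/x_i$. Linear relations among the $y_i$ therefore restrict the $x_i$ to a family whose dimension does not involve $m_2$.

### B. Subspace and Sparse Codes

**Theorem 1.** *Let $t_1,t_2\ge2$ be integers with*

$$t_j(\ell_j+1)\le m_j,\qquad j=1,2.\tag{3}$$

*Then every feasible set (1) satisfies $L(\mathcal K)\ge B(t_1,t_2)$. For almost all dictionaries, this remains true when the inputs are required to have nonzero first and last entries.*

*Proof:* Appendix C.

**Theorem 2.** *Let $t_1,t_2\ge2$ be integers such that, for $j=1,2$,*

$$(t_j+1)\ell_j\ge m_j+t_{3-j}-1\quad\text{or}\quad t_j=m_j.\tag{4}$$

*Then, for almost all $(D_1,D_2)$, every nonzero observation has at most $B(t_1,t_2)$ solutions, even if complex coefficients are allowed. If $t_1,t_2\ge3$, every list of this size is a rotation list of order $(t_1,t_2)$, up to scaling.*

*Proof:* Appendix D.

Whenever (3) and (4) both hold, $L^*=B(t_1,t_2)$. This gives the following two corollaries directly.

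**Corollary 1.** *Fix $R_1,R_2\in(1/2,1)$ such that neither $1/(1-R_j)$ is an integer, and put $t_j=\lfloor1/(1-R_j)\rfloor$. Let $m_1,m_2\to\infty$, at any relative speed, with $\ell_j/m_j\to1-R_j$. Then eventually*

$$L^*=\binom{t_1+t_2-2}{t_1-1},$$

*and almost all dictionaries are optimal.*

**Corollary 2.** *Let the second input be an uncoded channel of length $n\ge2$. If $t\ge2$ and $t(\ell_1+1)\le m_1\le(t+1)\ell_1-n+1$, then $L^*=\binom{t+n-2}{t-1}$.*

We add three comments on the meaning and scope of these results.

1. The number of dictionary columns does not appear in the answer. Revealing the supports to the receiver therefore does not reduce the optimal list size.
2. At a common rate $R$, the optimal list size runs through the central binomial coefficients $2,6,20,70,\dots$, with jumps at $R=2/3,3/4,4/5,\dots$. For example, accepting five candidates permits no higher asymptotic rate than accepting two.
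3. Two cases are not determined exactly. The first is a short range of lengths at each jump, where (3) and (4) do not hold together and the theorems give only lower and upper bounds. The second is $R_1<1/2<R_2$, where Theorem 2 with $t_1=2$ gives only $L^*\le t_2$. When both rates are below $1/2$, the usual dimension count gives $L^*=1$ (Lemma 4 with $t_1=t_2=1$).

### C. Canonical, Repetition and Geometric Cones

The cone $\mathcal K_b(\Lambda,m)$ of [1] consists of the vectors with nonzero first and last entries whose restriction to $\Lambda\subseteq\{1,\dots,m\}$ equals $cb$ for some $c\ne0$. Call $b$ *elementary* if $b=0$, or if $b=(\rho^i)_{i\in\Lambda}$ for some real $\rho\ne0$. This covers canonical sparsity, repetition coding and geometric decay.

**Proposition 1.** *For $j=1,2$, let $t_j\ge2$, let $\emptyset\ne\Lambda_j\subseteq\{t_j+1,\dots,m_j-t_j\}$, and let $b_j$ be elementary. Then*

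$$L\big(\mathcal K_{b_1}(\Lambda_1,m_1)\times\mathcal K_{b_2}(\Lambda_2,m_2)\big)\ge B(t_1,t_2).$$

*Proof:* Appendix C.

For example, let both inputs have length 1000, and constrain their middle 400 entries in any of the three ways. Some observation then has more than $10^{178}$ solutions. Almost every subspace code of the same dimension has list size two.

Some restriction on $\Lambda$ is needed here. If a nonzero first entry of $x$ is followed by $m_2-1$ zeros, then $y$ can be read from the beginning of $f$; compare the guard intervals of [12]. Such a cone omits a hyperplane of its span, and Theorem 1 does not apply to it. Theorem 2, of course, passes to every subset of (1).

## IV. List Size for Cascades

A signal that passes through several unknown channels, as in a multi-hop link, produces an observation

$$f=x^{(1)}\cdots x^{(K)},\qquad x^{(j)}\in\mathcal C(D_j,\ell_j)\subseteq\mathbb R^{m_j}.$$

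Solutions are counted up to rescaling of the factors. Lists and list sizes are defined as before. For positive integers $t_1,\dots,t_K$, put

$$B(t_1,\dots,t_K)=\frac{\big(\sum_j(t_j-1)\big)!}{\prod_j(t_j-1)!}.$$

**Theorem 3.** *Let $K\ge2$ and $t_1,\dots,t_K\ge2$.*

1. *If $t_j(\ell_j+1)\le m_j$ for all $j$, then all dictionaries give list size at least $B(t_1,\dots,t_K)$.*
2. *Suppose that, for every $j$,*
$$(t_j+1)\ell_j\ge m_j-1+\prod_{h\ne j}t_h\quad\text{or}\quad t_j=m_j.\tag{5}$$
*Then almost all dictionaries give list size at most $B(t_1,\dots,t_K)$, even if complex coefficients are allowed.*

*Proof:* Appendix E.

Corollary 1 therefore holds for any fixed number of factors, with the multinomial coefficient in place of the binomial one. For instance, if all $K$ rates lie strictly between $1/2$ and $2/3$, then the optimal list size for long signals is exactly $K!$.

## V. Conclusions

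At every fixed rate below one, generic coding reduces blind deconvolution to a bounded list of candidates. For rates above $1/2$ and away from the jumps, we have found the smallest possible size of this list. The obstruction is the rotational ambiguity of Choudhary and Mitra, taken to higher order.

Our results are algebraic and noiseless. They do not give explicit optimal dictionaries or an efficient method for computing the list. These two problems, and the exact list size when one rate is below $1/2$ and the other is above it, remain open.

## Appendix A: Proof of Lemma 1

Let $S_1,S_2$ be the spans of the $x_i$ and of the $y_i$. We use induction on $s_1+s_2$.

*The inequality.* The case $|I|=1$ is clear. Otherwise $s_1,s_2\ge2$, and there is a point $\zeta\in\mathbb C$ at which the $x_i$ do not all have the same order of vanishing. Let $I_0$ be the set of indices for which this order is smallest, and let $I_1=I\setminus I_0$.

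The $x_i$ with $i\in I_1$ vanish at $\zeta$ to higher order than those with $i\in I_0$, so they span a proper subspace of $S_1$. Since $x_iy_i=f$, the opposite comparison holds for the $y_i$. Hence the $y_i$ with $i\in I_0$ span a proper subspace of $S_2$. By induction and Pascal's rule,

$$|I|\le B(s_1-1,s_2)+B(s_1,s_2-1)=B(s_1,s_2).\tag{6}$$

*The case of equality.* We first show that

$$S_1=u\langle p,q\rangle^{s_1-1},\qquad S_2=v\langle p,q\rangle^{s_2-1}\tag{7}$$

for some polynomials $u,v$ and some coprime, linearly independent $p,q$.

If $s_1=2$, write $S_1=u\langle p,q\rangle^1$ with $p,q$ coprime, and write $x_i=uw_i$. The $s_2$ polynomials $w_i$ are pairwise coprime and divide $f/u$. Thus $f=uv\prod_iw_i$ for a polynomial $v$, and $y_i=v\prod_{h\ne i}w_h$. The $y_i$ lie in $v\langle p,q\rangle^{s_2-1}$ and have rank $s_2$, which proves (7). The case $s_2=2$ is symmetric.

Now let $s_1,s_2\ge3$. Equality in (6) forces $I_0$ and $I_1$ to be extremal lists with ranks exactly $(s_1,s_2-1)$ and $(s_1-1,s_2)$. Applying the induction hypothesis to each gives

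$$S_1=u\langle p,q\rangle^{s_1-1},\qquad S_2=v\langle p',q'\rangle^{s_2-1}.$$

The ratios $x_i/x_h$ generate the field $\mathbb C(p/q)$, and the ratios $y_i/y_h$ generate $\mathbb C(p'/q')$. These fields coincide, because $x_i/x_h=y_h/y_i$. Therefore $p'/q'$ is a Möbius transform of $p/q$. By coprimality, $p',q'$ and $p,q$ have the same span, and (7) follows.

Finally, write $x_i=uX_i(p,q)$ and $y_i=vY_i(p,q)$ with binary forms $X_i,Y_i$. Since $p/q$ is nonconstant, all the products $X_iY_i$ equal one binary form of degree $s_1+s_2-2$. This form has $B(s_1,s_2)$ non-proportional divisors of degree $s_1-1$. Its linear factors are therefore distinct, and every such divisor occurs in the list. This is (2). ∎

## Appendix B: Proof of Lemma 2

We begin with a single linear relation.

**Lemma 3.** *Let $V$ be a finite-dimensional space of rational functions. Let $\mathcal Y$ be the set of $e$-tuples of nonzero elements of $\mathcal P_d$ such that*

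$$\frac1{x_1}+\dots+\frac1{x_e}\in V$$

*and no nonempty subsum, including the whole sum, is identically zero. Then $\dim\mathcal Y\le e$.*

*Proof.* For nonzero $x_i$, the displayed condition says that $\sum_i\prod_{h\ne i}x_h$ belongs to $(\prod_hx_h)V$. This is a determinantal condition, so $\mathcal Y$ is locally closed.

Fix a point $(x_i^0)$ of $\mathcal Y$. Choose $z_0\in\mathbb C$ such that:

- no element of $V$ has a pole at $z_0$;
- the numbers $\gamma_i=x_i^0(z_0)$ are nonzero;
- no nonempty subsum of $\sum_i1/\gamma_i$ vanishes.

Only finitely many points are excluded. Consider the affine algebraic set

$$\Phi=\Big\{(x_i)\in\mathcal P_d^{\,e}:\ x_i(z_0)=\gamma_i\text{ for all }i,\ \ \sum_i1/x_i\in V\Big\}.$$

We claim that $\Phi$ is bounded. If not, there are a sequence $(x_{i,\nu})$ in $\Phi$ and a nonempty index set $E$ with the following properties as $\nu\to\infty$.

- For $i\in E$, we have $\|x_{i,\nu}\|\to\infty$, and $x_{i,\nu}/\|x_{i,\nu}\|$ converges to a nonzero polynomial.
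- For $i\notin E$, the sequence $x_{i,\nu}$ converges to a polynomial $\bar x_i$. Necessarily $\bar x_i(z_0)=\gamma_i$.

Put $w_\nu=\sum_i1/x_{i,\nu}\in V$. Outside a finite subset of $\mathbb C$, the functions $w_\nu$ converge pointwise to

$$\bar w=\sum_{i\notin E}1/\bar x_i.$$

Evaluations at finitely many points outside that subset give coordinates on $V$. Hence $\bar w\in V$, and $w_\nu\to\bar w$ in $V$. Evaluation at $z_0$ is a linear functional on $V$, so

$$\sum_{i}\frac1{\gamma_i}=\lim_\nu w_\nu(z_0)=\bar w(z_0)=\sum_{i\notin E}\frac1{\gamma_i}.$$

This gives $\sum_{i\in E}1/\gamma_i=0$, contrary to the choice of $z_0$. The claim follows.

A bounded complex affine algebraic set is finite. Thus the map $\mathcal Y\to\mathbb C^e$ given by evaluation at $z_0$ has a finite fibre through $(x_i^0)$. The local dimension of $\mathcal Y$ at this arbitrary point is therefore at most $e$. ∎

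We now prove Lemma 2. The set in question is constructible, since it is defined by conditions on the ranks of subfamilies. Take a tuple in this set. We enlarge an index set $I'$ from $\{1\}$ to $\{1,\dots,N\}$ in steps, following an ear decomposition.

Suppose that $I'$ is a proper subset, and let $V$ be the span of the $1/x_i$ with $i\in I'$. By indecomposability, the span of the remaining reciprocals meets $V$ nontrivially. Choose an inclusion-minimal set $E$, disjoint from $I'$, for which there is a relation

$$0\ne\sum_{i\in E}c_i/x_i\in V.\tag{8}$$

By minimality, all the $c_i$ are nonzero and no nonempty subsum vanishes.

Moreover, any $|E|-1$ of these reciprocals are linearly independent modulo $V$. Indeed, a nontrivial combination of them that equals a nonzero element of $V$ contradicts minimality. A nontrivial combination that equals zero could be used to remove a term from (8), again contradicting minimality. So adding $E$ to $I'$ increases the rank by at least $|E|-1$.

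Repeating this step produces sets $E_1,\dots,E_r$ that partition $\{2,\dots,N\}$ and satisfy

$$\sum_{h=1}^r(|E_h|-1)\le\sigma-1.$$

There are finitely many such sequences of sets, so we may fix one and count dimensions. The class $[x_1]$ contributes $d-1$. Suppose that the classes indexed by $\{1\}\cup E_1\cup\dots\cup E_{h-1}$ have been chosen. They determine $V$. After the constants in (8) are absorbed into the polynomials, the tuple indexed by $E_h$ lies in the set $\mathcal Y$ of Lemma 3, with $e=|E_h|$.

The set $\mathcal Y$ is invariant under simultaneous scaling. Its image in $\mathbb P(\mathcal P_d)^{E_h}$ therefore has dimension at most $|E_h|-1$. The total dimension is at most $(d-1)+(\sigma-1)$. ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Consider one factor and omit its subscript. Choose $m-\ell$ independent columns of $D$. Their span $U$ is contained in $\mathcal C(D,\ell)$ and has codimension $\ell$. For $u$ of degree at most $m-t$, the requirements

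$$u,\ zu,\ \dots,\ z^{t-1}u\in U\tag{9}$$

are $t\ell$ real linear equations in $m-t+1$ unknowns. By (3), they have a nonzero real solution.

Choose such a polynomial $u$ for the first factor and $v$ for the second. In (2), take $w_a=z-\alpha_a$ with distinct nonzero real numbers $\alpha_a$. All $B(t_1,t_2)$ pairs then lie in $\mathcal K$.

For the last assertion, it suffices that $u$ and $v$ have nonzero first and last entries. Write $U=\ker H$, where $H$ is an $\ell\times m$ matrix. The complex pairs $(u,H)$ with $u\ne0$ that satisfy (9) form a vector bundle over $\mathcal P_{m-t+1}\setminus\{0\}$, and hence an irreducible variety. By the count above, this variety projects onto the space of all $H$.

The dense open subset on which $u$ has nonzero first and last entries therefore has dense image. So, for almost every real $H$, neither entry vanishes identically on the solution space of (9). This space is defined over $\mathbb R$, and thus contains a real solution with both entries nonzero. The same argument applies to $v$. ∎

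*Proof of Proposition 1.* Again consider one factor. Let $g$ be a real polynomial of degree $t-1$ with $g(0)\ne0$.

If $b=0$, take $u=1+z^{m-t}$. Then $ug$ is supported on the first $t$ and last $t$ positions, so $ug\in\mathcal K_0(\Lambda,m)$.

If $b=(\rho^i)_{i\in\Lambda}$, take $u=\sum_{i=0}^{m-t}\rho^iz^i$. For $t-1\le i\le m-t$, the coefficient of $z^i$ in $ug$ is $\rho^ig(1/\rho)$. Thus $ug\in\mathcal K_b(\Lambda,m)$ whenever $g(1/\rho)\ne0$.

Choose $v$ in the same way for the second factor. Now use (2) with $w_a=z-\alpha_a$, where the distinct real numbers $\alpha_a$ avoid $0$ and the relevant values of $1/\rho$. ∎

## Appendix D: Proof of Theorem 2

We state the required property of generic dictionaries for $K$ factors, so that it can also be used in Appendix E. For $K=2$, condition (5) is condition (4). Lists in this appendix and the next may be complex.

**Lemma 4.** *Let $t_1,\dots,t_K$ be positive integers satisfying (5). Almost all dictionaries have the following property. Let $\emptyset\ne J\subseteq\{1,\dots,K\}$, and take any list in the codes for which the products*

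$$P_i=\prod_{j\notin J}x_i^{(j)},\qquad i\in I,$$

*form an indecomposable family of rank at most $\sigma=\prod_{j\notin J}t_j$. Then, for some $j\in J$, the family $(x_i^{(j)})_{i\in I}$ has rank at most $t_j$. Empty products are equal to $1$.*

*Proof.* Fix $J$ and the cardinality $N=|I|$. There are only countably many choices. We may assume that $t_j\ne m_j$ for all $j\in J$, since otherwise the conclusion is immediate.

Put $Q_i=\prod_{j\in J}x_i^{(j)}$. These polynomials have degree at most $M=\sum_{j\in J}(m_j-1)$, and $1/Q_i=P_i/f$. By Lemma 2, the tuple $([Q_i])_i$ lies in a fixed constructible set of dimension at most $M+\sigma-1$.

A polynomial has finitely many factorizations up to scaling. Hence, for a list that violates the conclusion, the array $([x_i^{(j)}])_{i\in I,\,j\in J}$ lies in a constructible set $\mathcal Z$ with the following properties:

- $\mathcal Z$ does not depend on the dictionaries;
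- $\dim\mathcal Z\le M+\sigma-1$;
- in every member of $\mathcal Z$, the $j$th family has rank at least $t_j+1$ for each $j\in J$.

Next, fix linearly independent vectors $x_1,\dots,x_s\in\mathbb C^m$. We claim that the complex $m\times\mu$ matrices $D$ for which all of them belong to $\mathcal C(D,\ell)$ form a set of codimension at least $s\ell$. Indeed, if $Dc_i=x_i$, then the $c_i$ are independent. For fixed $c_i$, these equations impose $sm$ independent conditions on $D$. The sparse vectors $c_i$ range over a set of dimension $s(m-\ell)$, which proves the claim.

So the dictionaries whose codes contain a given member of $\mathcal Z$ have codimension at least

$$\sum_{j\in J}(t_j+1)\ell_j\ \ge\ M+|J|\sigma\ >\ \dim\mathcal Z.$$

Here we used (5) and the inequality $\prod_{h\ne j}t_h\ge\sigma$ for $j\in J$. The dictionaries whose codes contain some member of $\mathcal Z$ therefore lie in a proper complex algebraic subset. The real points of that subset have measure zero. ∎

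Fix two dictionaries with the property in Lemma 4, and consider a list with ranks $s_1,s_2$. Apply the lemma with $J=\{1,2\}$. All the $P_i$ equal $1$, so they form an indecomposable family of rank one. Hence $s_1\le t_1$ or $s_2\le t_2$. By symmetry, assume that $s_2\le t_2$.

Split $I$ into sets $I_1,\dots,I_r$ on which the $y_i$ form indecomposable families, of ranks $\sigma_1,\dots,\sigma_r$ with $\sum_c\sigma_c=s_2$. Apply Lemma 4 with $J=\{1\}$ to each $I_c$. It shows that the $x_i$ with $i\in I_c$ have rank at most $t_1$. Lemma 1 now gives

$$|I|\le\sum_{c=1}^rB(t_1,\sigma_c)\le B(t_1,s_2)\le B(t_1,t_2).\tag{10}$$

For the middle inequality, note that $B(t_1,\sigma)$ counts the monomials of degree $t_1-1\ge1$ in $\sigma$ variables. Divide $s_2$ variables into groups of sizes $\sigma_c$. The sum counts only the monomials supported within one group.

If $t_1\ge3$ and $r\ge2$, some monomials involve two groups, so the middle inequality is strict. Thus, when $t_1,t_2\ge3$, equality in (10) forces $r=1$ and $(s_1,s_2)=(t_1,t_2)$. The equality case of Lemma 1 completes the proof. ∎

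## Appendix E: Proof of Theorem 3

For the first assertion, choose a polynomial $u_j$ satisfying (9) for each factor. Take $\sum_j(t_j-1)$ monic linear polynomials with distinct real roots, and distribute them so that $u_j$ is multiplied by $t_j-1$ of them. This gives $B(t_1,\dots,t_K)$ different solutions of one observation.

For the second assertion, we use the following form of Bézout's theorem [13, Sec. 12.3]. If a linear space meets an irreducible projective variety $X$ in a finite set, then that set has at most $\deg X$ points. The Segre variety $\prod_j\mathbb P^{t_j-1}$ has degree $B(t_1,\dots,t_K)$. We shall therefore embed each list in a finite linear section of this variety.

Fix dictionaries with the property in Lemma 4. For $J\subseteq\{1,\dots,K\}$, write

$$T_J=\bigotimes_{j\in J}\mathbb C^{t_j},\qquad X_J=\prod_{j\in J}\mathbb P^{t_j-1}\subseteq\mathbb P(T_J).$$

**Claim.** *Take a list in the codes with product $f$. Suppose that the products $P_i=\prod_{j\notin J}x_i^{(j)}$ span a space $S$ of dimension at most $\prod_{j\notin J}t_j$. Then there are a subspace $W\subseteq S\otimes T_J$ and points $\eta_i\in X_J$ such that:*

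1. *only finitely many $([P],\eta)\in\mathbb P(S)\times X_J$ satisfy $P\otimes\eta\in W$;*
2. *$P_i\otimes\eta_i\in W$ for every $i$;*
3. *if $\eta_i=\eta_h$, then $[x_i^{(j)}]=[x_h^{(j)}]$ for every $j\in J$.*

We use induction on $|J|$. If $J=\emptyset$, then every $P_i$ equals $f$, and we take $W=\mathbb Cf$. Now let $J\ne\emptyset$.

*Case 1: the family $(P_i)$ is indecomposable.* By Lemma 4, there is a $j\in J$ for which the $x_i^{(j)}$ have rank at most $t_j$. Choose a $t_j$-dimensional space of polynomials containing them, and identify it with $\mathbb C^{t_j}$.

The products $P_ix_i^{(j)}$ have rank at most $t_j\dim S$. The induction hypothesis therefore applies to $J\setminus\{j\}$, and gives $W'$ and $\eta_i'$. Let $W$ be the inverse image of $W'$ under the linear map

$$P\otimes x\otimes\eta'\longmapsto(Px)\otimes\eta',$$

and put $\eta_i=([x_i^{(j)}],\eta_i')$. Properties 2 and 3 are immediate.

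For property 1, note that $Px\ne0$ when $P$ and $x$ are nonzero. There are finitely many possibilities for $([Px],\eta')$ by induction, and each $[Px]$ has finitely many factorizations.

*Case 2: the family is decomposable.* Split it into indecomposable subfamilies, so that $S=\bigoplus_cS_c$. Case 1 gives a subspace $W_c\subseteq S_c\otimes T_J$, together with points $\eta_i$, for each subfamily. Let $\Gamma_c\subseteq X_J$ be the finite set of all $\eta$ such that $P\otimes\eta\in W_c$ for some $P\ne0$.

The group $\prod_{j\in J}\mathrm{GL}_{t_j}(\mathbb C)$ acts transitively on $X_J$, and $X_J$ has positive dimension because $t_j\ge2$. Apply a general group element to each $W_c$ and to its points $\eta_i$. We may then assume that the sets $\Gamma_c$ are pairwise disjoint.

Put $W=\bigoplus_cW_c$. Properties 2 and 3 hold. Suppose that $P\otimes\eta\in W$, and write $P=\sum_cP_c$ with $P_c\in S_c$. Then $P_c\otimes\eta\in W_c$ for every $c$. Since the $\Gamma_c$ are disjoint, at most one $P_c$ is nonzero. Property 1 for $W$ thus follows from property 1 for the $W_c$. This proves the claim.

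Finally, apply the claim with $J=\{1,\dots,K\}$, so that $S=\mathbb C$. Distinct solutions give distinct points $\eta_i$ in the finite linear section $\mathbb P(W)\cap X_J$. By Bézout's theorem, there are at most $B(t_1,\dots,t_K)$ of them. ∎
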